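\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\occ}{occ}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\title{Hyperbolic Optimal Transport with Prescribed Flux}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transport map on a surface of higher genus carries mass around the handles, and the net amount is a homology class, its flux. We ask which flux classes contain an optimal map for the hyperbolic cost $\ln\cosh d$. On a closed hyperbolic surface the answer is arithmetic. Every class outside an explicit countable family of hyperplanes contains exactly one optimal map, which is a diffeomorphism when the densities are smooth and positive. For area-preserving maps this covers all classes with rationally independent coordinates, whereas no large multiple of a nonzero rational class contains an optimal map or plan. The missing flux condenses on finitely many simple closed geodesics. In every dimension we identify the moduli space of smooth locally optimal maps with the open unit ball of the stable norm on cohomology. We also construct hyperbolic $3$-manifolds on which only a bounded set of classes contains an optimal map.
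\end{abstract}

\section{Introduction}

Optimal transport selects a canonical map between two measures. On a closed hyperbolic manifold the cost $\ln\cosh d$ is especially well suited to this task, because its potentials describe convex bodies in Minkowski space. Ng and Gu \cite{NG} use this convexity to compute semi-discrete optimal maps and area-preserving parametrizations of multi-genus surfaces.

Such surfaces have a feature that the plane and the sphere lack: mass can travel around a handle. Every transport therefore has a flux in the first homology group. The ordinary optimal map has one particular flux and gives no information about the others. For vector fields, the Hodge theorem says that each flux class contains a unique divergence-free field of least energy, and that this field is smooth. We study the same question for maps.

Let $M=\HH^m/\Gamma$ be a closed oriented hyperbolic manifold, $m\ge2$, and put $c(x,y)=\ln\cosh d(x,y)$ on $\HH^m\times\HH^m$. Let $\mu,\nu$ be probability measures on $M$, where $\mu$ has an almost everywhere positive density. We speak of \emph{smooth data} if both measures have smooth positive densities.

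A \emph{plan} is a probability measure $\pi$ on the space $Z=(\HH^m\times\HH^m)/\Gamma$ of geodesic segments of $M$, whose endpoints have laws $\mu$ and $\nu$ and whose cost $C(\pi)=\int c\,d\pi$ is finite. An equivariant map of $\HH^m$ that pushes $\mu$ to $\nu$ at finite cost defines a plan. In particular, so does a diffeomorphism $T$ of $M$ that is homotopic to the identity and satisfies $T_\#\mu=\nu$, through its unique equivariant lift. We call such a $T$ \emph{admissible}.

A function $f$ on $\HH^m$ \emph{has periods} $\chi\in H^1(M;\R)=\operatorname{Hom}(\Gamma,\R)$ if $f(\gamma x)=f(x)+\chi(\gamma)$. Let $h_\chi$ be the harmonic function with periods $\chi$ that vanishes at a base point $o$. The \emph{flux} $F(\pi)\in H_1(M;\R)$ is defined by
\[
\chi(F(\pi))=\int_Z\bigl(h_\chi(y)-h_\chi(x)\bigr)\,d\pi\qquad\text{for all }\chi .
\]

\begin{problem}[Hyperbolic Optimal Transport with Prescribed Flux]
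Given $a\in H_1(M;\R)$, find a plan that attains
\[
\beta(a)=\inf\{C(\pi):F(\pi)=a\}.
\]
\end{problem}

The cost grows only linearly. A vanishing amount of mass can thus carry a definite amount of flux, and the constraint need not survive a weak limit. On a surface, this loss is governed by the net mass that crosses a simple closed geodesic $\sigma$. That mass is an affine function $\kappa_\sigma(a)$ of the flux; see \eqref{eq:kappa}. We call $a$ \emph{resonant} if $\kappa_\sigma(a)=0$ for some nonseparating $\sigma$. The resonant classes form a countable union of hyperplanes. When $\mu=\nu$, they are the classes whose coordinates in an integral basis are linearly dependent over $\mathbb Q$.

Our results are the following.
\begin{itemize}
\item On a surface, every nonresonant class contains a unique optimal plan. It is a map, and for smooth data a diffeomorphism. In any other class, flux can be lost only along finitely many disjoint simple closed geodesics, and we describe the limiting map (Theorem~\ref{thm:main}).
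\item The loss does occur. For smooth data with $\mu=\nu$, no large multiple of a nonzero rational class contains an optimal plan. The classes without an optimal plan form a set of codimension exactly one (Theorem~\ref{thm:non}).
\item In every dimension and for all smooth data, the optimal diffeomorphisms are parametrized by the open unit ball of the stable norm on $H^1(M;\R)$ (Theorem~\ref{thm:moduli}). Existence for almost every flux, however, already fails in dimension three (Theorem~\ref{thm:three}).
\end{itemize}

Section~2 collects the tools that we use, and Section~3 discusses earlier work. Section~4 proves the main theorems and applies them to polar factorization and power diagrams. Section~5 gives examples, and Section~6 lists what remains open.

\section{Background}

\subsection{Optimal Transport}

We use Kantorovich duality and Caffarelli's interior regularity theory in the following forms.

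\begin{theorem}[Proposition 1.11 and Theorem 1.39 of \cite{San}]\label{thm:kant}
Let $k$ be continuous on $M\times M$. There are continuous functions $u_0,v_0$ with
\[
u_0(p)=\max_q\{v_0(q)-k(p,q)\},\qquad v_0(q)=\min_p\{u_0(p)+k(p,q)\},
\]
such that $\int v_0\,d\nu-\int u_0\,d\mu$ is the least integral of $k$ over couplings of $\mu$ and $\nu$.
\end{theorem}

\begin{theorem}[\cite{Caf1,Caf2,Caf3}]\label{thm:caf}
Let $w$ be convex on a bounded convex domain $D\subset\R^m$. Suppose that its Monge--Amp\`ere measure $E\mapsto|\partial w(E)|$ has a density between two positive constants.
\begin{enumerate}
\item The set where $w$ equals a supporting affine function is a single point or has no extreme point in $D$.
\item If $w$ is strictly convex, then $Dw$ is locally H\"older continuous. If the density is also locally H\"older continuous, then so is $D^2w$.
\end{enumerate}
\end{theorem}

\subsection{Hyperbolic Geometry}

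\subsubsection{Hyperboloid Model}

We regard $\HH^m$ as the future unit hyperboloid in Minkowski space. Then $c(x,y)=\ln(-\langle x,y\rangle)$. The cost is $1$-Lipschitz in each variable, and $d-\ln2\le c\le d$.

For a covector $\omega$ at $x$ with $|\omega|<1$, let $\Exp_x\omega$ be the point at distance $\artanh|\omega|$ from $x$ in the direction of $\omega$. The map $\Exp_x$ is a diffeomorphism from the unit ball onto $\HH^m$, and
\begin{equation}\label{eq:exp}
y=\Exp_x\omega\iff\omega+d_xc(x,y)=0 .
\end{equation}

Let $\gamma\in\Gamma\setminus\{1\}$ have translation length $\ell=\ell(\gamma)$. In a Lorentz frame adapted to its axis, write
\[
x=(1-|\tau|^2)^{-1/2}(\tau,\sinh s,\cosh s),\qquad s\in\R,\quad \tau\in\R^{m-1},\quad|\tau|<1 .
\]
Here $s$ is the position of the projection of $x$ to the axis, and $|\tau|$ is the hyperbolic tangent of the distance to the axis. The level sets of $s$ are hyperplanes, so $s$ is monotone along every geodesic. We have $\gamma(s,\tau)=(s+\ell,R\tau)$ with $R\in SO(m-1)$. For $x=(s,\tau)$ and $y=(s',\tau')$, put $L=s'-s$. Then
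\begin{equation}\label{eq:fermi}
e^{c(x,y)}=\frac{\cosh L-\tau\cdot\tau'}{\sqrt{(1-|\tau|^2)(1-|\tau'|^2)}} .
\end{equation}

\subsubsection{Stable Norm and Circulations}

The stable norm on $H^1(M;\R)$ is $\|\chi\|=\sup_{\gamma\ne1}\chi(\gamma)/\ell(\gamma)$. Let $B$ be its open unit ball. If $f$ is Lipschitz with periods $\chi$, there is a constant $K_f$ with
\begin{equation}\label{eq:growth}
|f(y)-f(x)|\le\|\chi\|\,d(x,y)+K_f .
\end{equation}
To see this, choose $\gamma$ with $d(\gamma x,y)\le\operatorname{diam}M$ and use $\ell(\gamma)\le d(x,\gamma x)$. If $\|\chi\|\le1$, then $\inf_\gamma\{d(\cdot,\gamma o)+\chi(\gamma)\}$ is a $1$-Lipschitz function with periods $\chi$.

A \emph{circulation} is a finite measure $\lambda$ on the unit tangent bundle $SM$ that is invariant under the geodesic flow. Write $|\lambda|$ for its mass, and define its homology class by $\chi([\lambda])=\int dh_\chi\,d\lambda$. Applying \eqref{eq:growth} along long orbits gives $\chi([\lambda])\le\|\chi\|\,|\lambda|$. An oriented closed geodesic $\sigma$ is a circulation of mass $\ell(\sigma)$.

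An oriented geodesic or ray is \emph{calibrated} by a $1$-Lipschitz function $u$ if $u$ increases along it at unit rate. Two distinct calibrated complete geodesics are disjoint. Otherwise, cutting the corner at a common point would violate the Lipschitz bound.

\begin{proposition}\label{prop:calib}
Let $u$ be $1$-Lipschitz with periods $\chi$. If a circulation satisfies $\chi([\lambda])=|\lambda|$, then $u$ calibrates the lifts of all geodesics in its support. If $\|\chi\|=1$, a nonzero circulation with this property exists.
\end{proposition}

\begin{proof}
For $t>0$, the increase of $u$ along a geodesic during time $t$ is a continuous function on $SM$, bounded above by $t$. Since $u-h_\chi$ descends to $M$, its $\lambda$-integral is $t\chi([\lambda])=t|\lambda|$. Hence it equals $t$ on the support. For the second claim, take a weak limit of $\sigma_n/\ell(\sigma_n)$, where $\chi([\sigma_n])/\ell(\sigma_n)\to1$.
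\end{proof}

\subsubsection{Geodesic Laminations}

Let $m=2$ and let $\sigma$ be an oriented simple closed geodesic. Let $k_\sigma$ be a function on $\HH^2$ that is locally constant off the lifts of $\sigma$ and increases by $1$ across each lift from right to left. On a lift we give it the mean of the two adjacent values. Its periods $\chi_\sigma$ are the intersection numbers with $\sigma$. For every plan $\pi$ of flux $a$,
\begin{equation}\label{eq:kappa}
\int_Z\bigl(k_\sigma(y)-k_\sigma(x)\bigr)d\pi
=\chi_\sigma(a)+\int_M(k_\sigma-h_{\chi_\sigma})\,d(\nu-\mu)=:\kappa_\sigma(a).
\end{equation}

We need two standard facts about a geodesic lamination of a closed hyperbolic surface \cite{CB,CEG}.
\begin{itemize}
\item[(L1)] The completion of its complement has finitely many boundary geodesics, and their images are dense in the lamination. A noncompact boundary geodesic has a spike at each end. Thus, unless the lamination is a finite union of closed geodesics, some lifted leaf shares each of its two ideal endpoints with another lifted leaf.
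\item[(L2)] The support of a transverse measure is a finite disjoint union of minimal laminations. Each is a closed geodesic or has no closed leaf.
\end{itemize}

The next fact is known in the theory of the stable norm; compare \cite{Mas}. We include the short proof.

\begin{proposition}\label{prop:rational}
Let $\lambda$ be a circulation tangent to an oriented geodesic lamination, and suppose that $[\lambda]$ is integral. Then $\lambda=\sum_jm_j\sigma_j$, with $m_j>0$ and disjoint simple closed geodesics $\sigma_j$. Moreover, there are integers $n_j\ge0$ with $\sum n_j[\sigma_j]=[\lambda]$ and $\sum n_j\ell(\sigma_j)\le|\lambda|$.
\end{proposition}

\begin{proof}
Suppose that a minimal component of the support has no closed leaf. Its transverse measure then has no atoms. Choose a short transversal $I$ that meets only this component, is crossed in one direction, and has measure in $(0,1)$. The leaf through almost every $p\in I$ returns to $I$ at a point $p'\ne p$. Close up this leaf segment along $I$. The intersection number of the resulting loop with $[\lambda]$ is, up to sign, the measure of $[p,p']$. It is an integer, so it is zero. But both one-sided neighborhoods of almost every $p$ have positive measure, a contradiction.

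Hence $\lambda=\sum m_j\sigma_j$, and $f=\sum m_jk_{\sigma_j}$ has integer periods. For $\theta\in[0,1)$, the function $\lfloor f+\theta\rfloor$ has the same periods. It jumps by an integer $n_j(\theta)\ge0$ across every lift of $\sigma_j$, so $\sum n_j(\theta)[\sigma_j]=[\lambda]$. Since $\int_0^1n_j\,d\theta=m_j$, some $\theta$ gives the length bound.
\end{proof}

\section{Related Work}

\subsection{Optimal Transportation}

The closest work concerns measure-preserving maps that are exponentials of closed, rather than exact, $1$-forms. Delano\"e \cite{Del} studied them under the name of Lie solutions. Warren \cite{War} proved that they form a manifold of dimension $b_1(M)$, by a deformation argument modeled on McLean's theorem. That argument is local, and does not determine which cohomology classes or fluxes occur. We use Warren's linearization in the last step of Theorem~\ref{thm:moduli}. On the circle, Delon, Salomon and Sobolevski \cite{DSS} classified all locally optimal plans by a rotation number.

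Twisting a cost by a closed form, and dualizing between homology and cohomology, are ideas of Mather \cite{Mat}. Bernard and Buffoni \cite{BB} connected his theory with optimal transport for superlinear Lagrangians. Superlinear growth prevents any loss of flux. However, the quadratic cost has discontinuous optimal maps for some smooth data in negative curvature \cite{Loe}, whereas $\ln\cosh d$ satisfies the weak Ma--Trudinger--Wang condition \cite{LL}. Our regularity proof follows Cordero-Erausquin's use of Caffarelli's theory on the torus \cite{Cor}.

For $\mu=\nu$, the flux of a homeomorphism is its mass flow \cite{Fat}. On a surface of higher genus, the area-preserving admissible maps of zero flux are the Hamiltonian diffeomorphisms \cite{Ban}. Corollary~\ref{cor:polar} is a version, for this group, of the polar factorization of Brenier \cite{Bre} and McCann \cite{McC}.

\subsection{Hyperbolic Geometry}

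Fillastre \cite{Fil} developed the theory of Fuchsian convex bodies. Bertrand \cite{Ber} prescribed their curvature by transport with the cost $\ln\cosh d$, and Ng and Gu \cite{NG} gave a finite-dimensional variational principle and an algorithm. These results concern the case $\chi=0$ below. Our convex bodies are invariant under the Lorentz similarities $e^{-\chi(\gamma)}\gamma$.

Calibrated laminations are familiar from the study of the stable norm \cite{Mas} and of best Lipschitz maps \cite{DU}. In general they need not have closed leaves. The main new step here is that hyperbolic Legendre duality forces all leaves to be closed when the flux is finite. This conclusion was suggested by Veech's theorem that only cylinders obstruct the triangulation of an affine surface; see \cite{DFG}.

\section{Hyperbolic Optimal Transport with Prescribed Flux}

\subsection{Hyperbolic Legendre Duality}

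\begin{definition}
Real functions $u,v$ on $\HH^m$ form a \emph{conjugate pair} if
\[
u(x)=\sup_y\{v(y)-c(x,y)\},\qquad v(y)=\inf_x\{u(x)+c(x,y)\}.
\]
Their \emph{defect} is $\Delta(x,y)=c(x,y)+u(x)-v(y)\ge0$, and their \emph{contact set} is $G=\{\Delta=0\}$.
\end{definition}

Both functions are $1$-Lipschitz, and $(-v,-u)$ is again a conjugate pair. By \eqref{eq:exp}, if $(x,y)\in G$ and $u$ is differentiable at $x$, then $|du(x)|<1$ and $y=\Exp_xdu$.

On the future cone, define
\[
H(z)=\inf_y\bigl(-\langle z,e^{-v(y)}y\rangle\bigr).
\]
This function is concave and homogeneous of degree one, and $H=e^{-u}$ on $\HH^m$. We call $P$ a \emph{support vector} at $x\in\HH^m$ if $H\le-\langle\cdot,P\rangle$ with equality at $x$.

\begin{proposition}\label{prop:support}
Let $(u,v)$ be a conjugate pair.
\begin{enumerate}
\item Every point has a support vector, and each support vector is future time-like or light-like. The support vectors at the points of a compact set form a compact set. The points with a given support vector form a convex set.
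\item The time-like support vectors at $x$ are the vectors $e^{-v(y)}y$ with $(x,y)\in G$.
\item The ray from $x$ to an ideal point $\zeta$ is calibrated by $u$ if and only if $x$ has a light-like support vector in the direction $\zeta$. That vector is then a support vector along the whole ray.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (1) holds because $H$ is positive, concave and homogeneous. For (2), the vector $e^{-b}y$ is a support vector at $x$ exactly when $u+c(\cdot,y)\ge b$ with equality at $x$. This says that $b=v(y)$ and $\Delta(x,y)=0$.

For (3), let $P$ be a light-like support vector at $x$. Then $u\ge-\ln(-\langle\cdot,P\rangle)$ with equality at $x$. The right side increases at unit rate along the ray towards $P$. As $u$ is $1$-Lipschitz, equality holds along that ray. Conversely, let $r$ be a calibrated ray from $x$ towards the light-like vector $N$. For every $z\in\HH^m$,
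\[
u(z)\ge u(x)+\lim_{t\to\infty}\bigl(t-d(z,r(t))\bigr)=u(x)-\ln\frac{\langle z,N\rangle}{\langle x,N\rangle}.
\]
So a multiple of $N$ is a support vector at $x$.
\end{proof}

We next compare a segment in the contact set with segments that make more or fewer turns around a closed geodesic.

\begin{proposition}\label{prop:turn}
Let $(u,v)$ be a conjugate pair with periods $\chi$, where $\|\chi\|\le1$, and let $(x,y)\in G$. In the coordinates \eqref{eq:fermi} of any $\gamma\ne1$,
\begin{equation}\label{eq:turn}
e^{j\ell}\,\tau\cdot R^{-j}\tau'-\tau\cdot\tau'\le\tfrac12(e^{2j\ell}-1)e^{-L}\qquad(j=1,2,\dots).
\end{equation}
If $m=2$ and $\chi(\gamma)=\ell$, then
\begin{equation}\label{eq:twist}
1\le2\tau\tau'e^{L}\le1+e^{\ell}.
\end{equation}
\end{proposition}

\begin{proof}
For $n\in\mathbb Z$, the inequality $\Delta(x,\gamma^ny)\ge\Delta(x,y)$ reads
\[
e^{-n\chi(\gamma)}\bigl(\cosh(L+n\ell)-\tau\cdot R^n\tau'\bigr)\ge\cosh L-\tau\cdot\tau' .
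\]
Taking $n=-j$ and using $\chi(\gamma)\le\ell$ gives \eqref{eq:turn}. If $m=2$, then $R=1$, and $j=1$ gives the upper bound in \eqref{eq:twist}. If $\chi(\gamma)=\ell$, letting $n\to+\infty$ gives $e^L/2\ge\cosh L-\tau\tau'$, which is the lower bound.
\end{proof}

\subsection{Variational Principle}

\begin{proposition}\label{prop:dual}
The function $\beta$ is finite and convex. Let $\chi$ be a subgradient of $\beta$ at $a$. Then $\|\chi\|\le1$, and there is a conjugate pair with periods $\chi$, depending on $a$ only through $\chi$, such that every plan satisfies
\begin{equation}\label{eq:dual}
C(\pi)=\beta(a)+\chi(F(\pi)-a)+\int_Z\Delta\,d\pi .
\end{equation}
\end{proposition}

\begin{proof}
Choose $x,y$ independently in a bounded fundamental domain, with laws $\mu,\nu$. Let $\pi_\gamma$ be the law of the segment from $x$ to $\gamma y$. Then $F(\pi_\gamma)=F(\pi_1)+[\gamma]$. The classes $[\gamma]$ form a lattice, so convex combinations of these plans realize every flux. Thus $\beta$ is finite. It is convex because $C$ and $F$ are linear.

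Put $\hat c(x,y)=c(x,y)+h_\chi(x)-h_\chi(y)$. The subgradient property says that
\begin{equation}\label{eq:sub}
\beta(a)-\chi(a)=\inf_\pi\int\hat c\,d\pi .
\end{equation}
Since $\int\hat c\,d\pi_{\gamma^n}\le n(\ell(\gamma)-\chi(\gamma))+O(1)$, we obtain $\|\chi\|\le1$.

By \eqref{eq:growth}, the Lipschitz function $\hat c$ is bounded below. Its infimum $k(p,q)$ over all segments from $p$ to $q$ is therefore a Lipschitz function on $M\times M$. By compactness, for each $\varepsilon>0$ there is a Borel choice of segments of bounded length that attain $k$ up to $\varepsilon$. So \eqref{eq:sub} is the optimal transport cost for $k$. Take $u_0,v_0$ from Theorem~\ref{thm:kant}, and set $u=u_0+h_\chi$ and $v=v_0+h_\chi$. This is a conjugate pair with $\Delta=\hat c+u_0(x)-v_0(y)$. Integration gives \eqref{eq:dual}.
\end{proof}

For $f\in C(SM)$, let $\bar f\in C(Z)$ be the integral of $f$ along a segment with respect to arc length. The \emph{occupation measure} of a plan is the measure on $SM$ defined by $\int f\,d\occ(\pi)=\int\bar f\,d\pi$. Its mass is $\int d(x,y)\,d\pi$, and $\chi(F(\pi))=\int dh_\chi\,d\occ(\pi)$. If $X$ generates the geodesic flow, then
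\begin{equation}\label{eq:cobound}
|\overline{Xf}|\le2\sup|f|\qquad\text{for }f\in C^1(SM).
\end{equation}

\begin{theorem}\label{thm:relax}
Let $a$, $\chi$ and $(u,v)$ be as in Proposition~\ref{prop:dual}.
\begin{enumerate}
\item We have $|du|<1$ almost everywhere. Every minimizing sequence for $\beta(a)$ converges weakly to the plan of the map $T_a=\Exp(du)$. This plan is concentrated on $G$.
\item There is a circulation $\lambda$ with
\[
a=F(T_a)+[\lambda],\qquad\beta(a)=C(T_a)+|\lambda|,\qquad\chi([\lambda])=|\lambda| .
\]
\item An optimal plan of flux $a$ exists if and only if $F(T_a)=a$, and then $T_a$ is the only one. This is the case if $\|\chi\|<1$.
\item The function $\beta$ is $C^1$, and $\chi=d\beta(a)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) A minimizing sequence $\pi_n$ is tight, because $c$ is proper on $Z$. By \eqref{eq:dual}, $\int\Delta\,d\pi_n\to0$. Hence every weak limit $\pi$ is a plan concentrated on $G$. The function $u$ is differentiable $\mu$-almost everywhere, so $\pi$ is the plan of $\Exp(du)$. As $\mu$ is equivalent to volume, $|du|<1$ almost everywhere.

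(2) Along a subsequence, $\occ(\pi_n)$ converges weakly. Write the limit as $\occ(\pi)+\lambda$. If $f\ge0$, then $\int\bar f\,d\pi\le\liminf\int\bar f\,d\pi_n$, so $\lambda\ge0$. By \eqref{eq:cobound}, the integrals of $\overline{Xf}$ converge. So $\int Xf\,d\lambda=0$, and $\lambda$ is invariant. Passing to the limit in the flux gives the first identity. The second holds because $d-c$ is bounded and continuous. The third is then \eqref{eq:dual} applied to $\pi$.

(3) An optimal plan is a constant minimizing sequence, so it equals $T_a$. Conversely, $F(T_a)=a$ gives $|\lambda|=\chi([\lambda])=0$, and then $C(T_a)=\beta(a)$. If $\|\chi\|<1$, the inequality $|\lambda|\le\|\chi\|\,|\lambda|$ forces $\lambda=0$.

(4) By (1), the limit of a minimizing sequence determines $du$, and hence $\chi$. A finite convex function with a unique subgradient at every point is $C^1$.
\end{proof}

We call $a$ \emph{regular} if $\|d\beta(a)\|<1$. The regular classes form an open set $\OO\subset H_1(M;\R)$. The ordinary optimal map corresponds to the minimum of $\beta$, where $\chi=0$.

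\subsection{Smooth Optimal Maps}

\begin{proposition}\label{prop:reg}
Assume smooth data, and let $(u,v)$ be as in Theorem~\ref{thm:relax}. Let $\Omega\subset\HH^m$ be open, with $G\subset\Omega\times\Omega$. Suppose that no ray starting in $\Omega$ is calibrated by $u$ or by $-v$. Then $G$ is the graph of a smooth diffeomorphism of $\Omega$.
\end{proposition}

\begin{proof}
Let $E\subset\Omega$ be compact. By Proposition~\ref{prop:support}, the support vectors over $E$ form a compact set of time-like vectors. So each point of $E$ has a partner in $G$, and the set $G(E)$ of partners is compact. The same holds with the two factors exchanged. Almost every $y$ has at most one partner, because $v$ is differentiable almost everywhere. Since the plan $T_a$ is concentrated on $G$, the lifted measures satisfy
\begin{equation}\label{eq:push}
\nu(G(E))=\mu(E).
\end{equation}

In Klein coordinates $\xi$, the function $w(\xi)=-H(\xi,1)$ is convex and negative on the unit ball. Let $w^*$ be its Legendre transform, which is $1$-Lipschitz. The support vectors at $\xi$ are
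\[
(p,w^*(p))=e^{-v(y)}y,\qquad p\in\partial w(\xi).
\]
Since $v$ and $w^*$ are Lipschitz, this is a bi-Lipschitz correspondence between $\partial w(E)$ and $G(E)$. By \eqref{eq:push}, the Monge--Amp\`ere measure of $w$ is locally bounded above and below by positive multiples of Lebesgue measure on $\Omega$.

An affine function that supports $w$ at a point of $\Omega$ agrees with $w$ exactly on the set of partners of some $y$. This set is convex and compact in $\Omega$. By Theorem~\ref{thm:caf}, applied on a small convex neighborhood, it is a point. Thus $w$ is strictly convex and $Dw$ is locally H\"older continuous on $\Omega$.

It follows that $G$ is the graph of a homeomorphism of $\Omega$. In Klein coordinates it is $\eta=Dw/q$, where $q=\xi\cdot Dw-w>0$. Wherever $Dw$ is differentiable, hence almost everywhere,
\[
\det D\eta=(-w)\,q^{-m-1}\det D^2w .
\]
Let $f,g$ be the densities of $\mu,\nu$ in these coordinates. Then \eqref{eq:push} gives
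\[
\det D^2w=\frac{f(\xi)\,q^{m+1}}{(-w)\,g(Dw/q)} .
\]
This holds almost everywhere, and so as an identity of measures. The right side is positive and locally H\"older continuous. Theorem~\ref{thm:caf} and Schauder estimates show that $w$ is smooth. Finally, $\det D\eta>0$.
\end{proof}

By \eqref{eq:exp}, every admissible diffeomorphism is $\Exp(\omega)$ for a unique $1$-form $\omega$ on $M$ with $|\omega|<1$. Following \cite{Del,War}, we call it a \emph{Lie solution} if $\omega$ is closed.

\begin{theorem}\label{thm:moduli}
Assume smooth data. For $a\in\OO$, the map $T_a$ is a smooth diffeomorphism. For an admissible diffeomorphism $T$, the following are equivalent:
\begin{enumerate}
\item[(a)] $T$ minimizes the cost among admissible diffeomorphisms of the same flux;
\item[(b)] $T$ is a Lie solution;
\item[(c)] $T=T_a$ for some $a\in\OO$.
\end{enumerate}
Moreover, $d\beta:\OO\to B$ is a diffeomorphism. In particular, a cohomology class $\chi$ contains the form of a Lie solution if and only if $\|\chi\|<1$, and this solution is unique.
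\end{theorem}

\begin{proof}
Step 1: smoothness. If $\|\chi\|<1$, then \eqref{eq:growth} excludes calibrated rays. Proposition~\ref{prop:reg} applies with $\Omega=\HH^m$.

Step 2: the equivalences. Theorem~\ref{thm:relax} shows that (c) implies (a).

Assume (a), and write $T=\Exp(\omega)$. Let $\phi_t$ be the flow of a field $Y$ that is supported in a small ball and satisfies $\Div_\mu Y=0$. Then $T\circ\phi_t^{-1}$ has the same flux as $T$, and its cost is $\int c(\phi_tx,Tx)\,d\mu$. Differentiating gives $\int\omega(Y)\,d\mu=0$ for all such $Y$. Hence $d\omega=0$.

Assume (b), where $\omega$ need only be $C^1$. Let $u$ be a primitive of $\omega$ on $\HH^m$. As $\max|\omega|<1$, the function $u+c(\cdot,y)$ attains its minimum $v(y)$. At a minimum point $x$, equation \eqref{eq:exp} gives $Tx=y$. Since $T$ is bijective, we conclude that $c(x,y)\ge v(y)-u(x)$, with equality on the graph of $T$. The integral of $v(y)-u(x)$ is the same for all plans of flux $a=F(T)$. So $T$ is optimal, and $T=T_a$. Also $\|d\beta(a)\|=\|[\omega]\|\le\max|\omega|<1$. This proves (c).

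Step 3: $d\beta:\OO\to B$ is bijective. For $\chi\in B$, inequality \eqref{eq:growth} gives
\[
C(\pi)-\chi(F(\pi))\ge(1-\|\chi\|)\int d(x,y)\,d\pi-O(1).
\]
So $\beta-\chi$ is coercive, and $\chi=d\beta(a)$ at a minimum point $a$. The map $T_a$ depends only on $\chi$, and $a=F(T_a)$. Hence $a$ is unique.

Step 4: the inverse is smooth with invertible derivative. Let $T=\Exp(\omega)$ be a Lie solution, and put $W=\nabla\omega+\nabla_x^2c(x,Tx)$. Differentiating \eqref{eq:exp} gives $W=-c_{xy}DT$, so $W$ is invertible. By Step 2 it is a Hessian at a minimum, so it is positive definite. A variation $\dot\omega$ produces $\dot T=DT(Y)$, with $Y=W^{-1}\dot\omega$. The corresponding variation of $T^*\nu/\mu$ is $\Div_\mu Y$.

Consider the equation $\Exp(\omega+dh_\psi+df)^*\nu=\mu$ for small $\psi\in H^1(M;\R)$. Its linearization in $f$ is $\Div_\mu(W^{-1}df)$. This operator is an isomorphism from $C^{2,\alpha}(M)/\R$ onto the functions of mean zero in $C^{0,\alpha}(M)$. The implicit function theorem gives Lie solutions that depend smoothly on $\psi$. By Step 2 they are the maps $T_a$, so $a$ is a smooth function of $\chi$.

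Let $\dot\omega$ and $\dot a$ be the derivatives in a direction $\psi\ne0$. Then $\Div_\mu Y=0$, and $T^*dh_\psi-\dot\omega$ is exact. Therefore
\[
\psi(\dot a)=\int(T^*dh_\psi)(Y)\,d\mu=\int\dot\omega(W^{-1}\dot\omega)\,d\mu>0 .\qedhere
\]
\end{proof}

\subsection{Existence of the Optimal Map on Surfaces}

We now determine how large $\OO$ is when $m=2$. The following proposition is the key step.

\begin{proposition}\label{prop:closed}
Let $m=2$, and let $(u,v)$ be a conjugate pair with periods $\chi$. Suppose that $\|\chi\|=1$ and $|du|<1$ almost everywhere. Then the primitive oriented closed geodesics with $\chi([\sigma])=\ell(\sigma)$ form a finite nonempty family. They are simple, disjoint and nonseparating. Every ray calibrated by $u$ lies on a lift of one of them.
\end{proposition}

\begin{proof}
We first show that two calibrated rays with the same ideal endpoint lie on one geodesic. By Proposition~\ref{prop:support}, they have proportional light-like support vectors. Each of the two linear functions bounds $H$ from above and touches it, so the two vectors are the same vector $P$. The points with support vector $P$ form a convex set that contains both rays. If the rays are not collinear, this set has interior points in $\HH^2$. On its interior $u=-\ln(-\langle\cdot,P\rangle)$, so $|du|=1$ there. This contradicts the hypothesis.

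The calibrated complete geodesics form a closed, $\Gamma$-invariant, disjoint family. It is nonempty by Proposition~\ref{prop:calib}, and it projects to a geodesic lamination $\Lambda$. Suppose that $\Lambda$ is not a finite union of closed geodesics. By (L1), the forward endpoint of some lifted leaf is an endpoint of another. Since $u\to+\infty$ along the first leaf and $u$ is Lipschitz, it is the forward endpoint of both. We have just excluded this.

Thus $\Lambda$ consists of finitely many disjoint simple closed geodesics. A closed geodesic is calibrated exactly when $\chi([\sigma])=\ell(\sigma)$, and then $[\sigma]\ne0$.

Finally, consider a calibrated ray. Every limit in $SM$ of its tangent vectors, as time tends to infinity, is tangent to a calibrated complete geodesic. So the ray eventually stays close to a single lifted leaf of $\Lambda$, and has the same forward endpoint. By the first paragraph, it lies on that leaf.
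\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $M$ be a closed oriented hyperbolic surface.
\begin{enumerate}
\item Every nonresonant class $a$ is regular. In particular, $\OO$ is open, dense and of full measure. Each class in $\OO$ contains a unique optimal plan, namely the map $T_a$. For smooth data, this map is a smooth diffeomorphism.
\item If $a\notin\OO$, there are disjoint oriented nonseparating simple closed geodesics $\sigma_1,\dots,\sigma_r$, with $r\ge1$ and $\kappa_{\sigma_j}(a)=0$, and numbers $m_j\ge0$, such that
\[
a=F(T_a)+\sum_jm_j[\sigma_j],\qquad\beta(a)=C(T_a)+\sum_jm_j\ell(\sigma_j).
\]
The classes $a'$ with $T_{a'}=T_a$ form the cone $F(T_a)+\sum_j\R_{\ge0}[\sigma_j]$. Only its apex contains an optimal plan.
\item In case (2), for smooth data, $T_a$ is a smooth diffeomorphism of each component of $M\setminus\bigcup_j\sigma_j$. It satisfies \eqref{eq:twist} relative to every lift of $\sigma_j$. In particular, its displacement along $\sigma_j$ tends to infinity as $x$ approaches $\sigma_j$.
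\end{enumerate}
\end{theorem}

\begin{proof}
Let $a\notin\OO$, so that $\chi=d\beta(a)$ has norm $1$. By Theorem~\ref{thm:relax}(1), Proposition~\ref{prop:closed} applies and gives geodesics $\sigma_1,\dots,\sigma_r$. By Proposition~\ref{prop:calib}, the circulation in Theorem~\ref{thm:relax}(2) is $\sum m_j\sigma_j$. This gives the two formulas in (2).

By \eqref{eq:twist}, the two points of a pair in $G$ lie strictly on the same side of every lift of every $\sigma_j$. So \eqref{eq:kappa} gives $\kappa_{\sigma_j}(F(T_a))=0$. The geodesics are simple and disjoint, hence $\chi_{\sigma_j}([\sigma_i])=0$ for all $i,j$. Therefore $\kappa_{\sigma_j}(a)=0$, and $a$ is resonant. Together with Theorems~\ref{thm:relax} and~\ref{thm:moduli}, this proves (1).

Let $a'=F(T_a)+\sum m_j'[\sigma_j]$ with $m_j'\ge0$. Since $\|d\beta\|\le1$ everywhere,
\[
\beta(a')\le C(T_a)+\sum_jm_j'\ell(\sigma_j)=\beta(a)+\chi(a'-a).
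\]
The reverse inequality holds by convexity. So $d\beta(a')=\chi$, and $T_{a'}=T_a$. Conversely, if $T_{a'}=T_a$, then $d\beta(a')=\chi$, and the first formula in (2) puts $a'$ in the cone. The claim about the apex is Theorem~\ref{thm:relax}(3).

For (3), the plan $T_a$ is concentrated on $G$ and $\nu$ is equivalent to volume. Hence $|dv|<1$ almost everywhere. Proposition~\ref{prop:closed} therefore also applies to $(-v,-u)$, and gives the same geodesics with reversed orientations. Apply Proposition~\ref{prop:reg} to the complement $\Omega$ of their lifts. By \eqref{eq:twist}, the resulting diffeomorphism preserves each component of $\Omega$, and $L\ge-\ln(2|\tau|)$.
\end{proof}

\begin{corollary}\label{cor:polar}
Let $\mu$ be the normalized area of the surface $M$. Let $f$ be a diffeomorphism homotopic to the identity, and put $\nu=f_\#\mu$. Suppose that $f$ moves a nonzero net area across every nonseparating simple closed geodesic. Then $f=T\circ h$ for a unique Lie solution $T$ and a unique Hamiltonian diffeomorphism $h$. Among Hamiltonian diffeomorphisms, $h$ is the unique minimizer of $\int c(hx,fx)\,d\mu$, computed with the equivariant lifts.
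\end{corollary}

\begin{proof}
The class $a=F(f)$ is nonresonant. If $h$ preserves $\mu$ and is homotopic to the identity, then $f\circ h^{-1}$ has flux $a-F(h)$ and cost $\int c(hx,fx)\,d\mu$. So $h\mapsto f\circ h^{-1}$ is a bijection from the Hamiltonian diffeomorphisms onto the admissible diffeomorphisms of flux $a$. Now apply Theorems~\ref{thm:moduli} and~\ref{thm:main}.
\end{proof}

\subsection{Nonexistence in Resonant Classes}

In this subsection we assume smooth data. We show that an optimal plan cannot spend much time near certain closed geodesics, although a large flux would force it to do so.

\begin{definition}
A simple closed geodesic $\sigma$ is \emph{blocked} for the class $a$ in either of the following cases:
\begin{enumerate}
\item $m=2$ and $\kappa_\sigma(a)=0$;
\item $m=3$ and the angle of the rotation $R$ of $\sigma$ is not a multiple of $\pi$.
\end{enumerate}
\end{definition}

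\begin{proposition}\label{prop:block}
For each simple closed geodesic $\sigma$ there are a constant $K'$ and an open set $U\subset SM$, containing the unit vectors tangent to $\sigma$, with the following property. If $\sigma$ is blocked for $a$ and $\pi$ is an optimal plan of flux $a$, then $\occ(\pi)(U)\le K'$.
\end{proposition}

\begin{proof}
Step 1. We find $K\ge1$, depending only on $\sigma$, such that $\pi$-almost every segment satisfies
\begin{equation}\label{eq:wind}
|\tau|\,|\tau'|\,e^{|L|}\le K
\end{equation}
relative to every lift of $\sigma$. Let $\gamma$ generate the stabilizer of the lift. Replacing $\gamma$ by its inverse, we may assume $L\ge0$.

Let $m=3$. Choose $j_0$ with $e^{j_0\ell}\ge4$. The rotation $R$ has order at least $3$, possibly infinite. So there is $j_1$ such that, for all $\tau,\tau'$, some $j\in[j_0,j_1]$ satisfies $\tau\cdot R^{-j}\tau'\ge\frac12|\tau||\tau'|$. Then \eqref{eq:turn} gives \eqref{eq:wind}.

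Let $m=2$. If $\tau\tau'\ge0$, use \eqref{eq:turn} with $j=1$. It remains to treat segments that cross the lift, and we may assume that crossings have positive measure. Since $\kappa_\sigma(a)=0$, equation \eqref{eq:kappa} shows that crossings occur in both directions. Given a crossing pair $(x,y)\in G$, choose $(x_1,y_1)\in G$ that crosses the same lift in the opposite direction. Translate it by a power of $\gamma$ so that the midpoints of the two projections differ by $\delta$, with $|\delta|\le\ell/2$. Both pairs lie in $G$, so
\[
c(x,y)+c(x_1,y_1)\le c(x,y_1)+c(x_1,y).
\]
Here $\tau\tau'$ and $\tau_1\tau_1'$ are negative, while $\tau\tau_1'$ and $\tau_1\tau'$ are positive. By \eqref{eq:fermi},
\[
(\cosh L+|\tau\tau'|)\cosh L_1\le\cosh(s_1'-s)\cosh(s'-s_1)=\tfrac12\cosh(L+L_1)+\tfrac12\cosh2\delta .
\]
It follows that
\[
\cosh(L-L_1)+2|\tau\tau'|\cosh L_1\le\cosh\ell .
\]
Hence $|L-L_1|\le\ell$ and $|\tau\tau'|e^{|L|}\le e^\ell\cosh\ell$.

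Step 2. Choose $\rho>0$ so that the $\rho$-neighborhoods of the lifts of $\sigma$ are disjoint. Choose $S$ with $(\tanh\rho)^2e^{2S-2\rho}>K$. Let $U$ consist of the vectors whose lifted geodesic stays at distance less than $\rho$ from one lift during the times $[-S,S]$.

Suppose that a segment satisfying \eqref{eq:wind} has a tangent vector in $U$ at distance at least $S$ from both ends. For the corresponding lift, monotonicity of $s$ gives $|L|\ge2S-2\rho$. By \eqref{eq:wind}, one endpoint lies within $\rho$ of this lift. So at most two lifts arise from each segment. The time that the segment spends within $\rho$ of either one is at most
\[
|L|+2\rho\le2\rho+\ln K+b(x)+b(y),\qquad b=-\ln\tanh d_M(\cdot,\sigma).
\]
The function $b$ is integrable on $M$. We may take $K'=2S+4\rho+2\ln K+2\int b\,d(\mu+\nu)$.
\end{proof}

\begin{proposition}\label{prop:limit}
Suppose that each class $a_n$ contains an optimal plan, and that $a_n/t_n\to z\ne0$ with $t_n\to\infty$. Then there are a circulation $\lambda$ and a class $\chi$ with
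\[
[\lambda]=z,\qquad\|\chi\|=1,\qquad\chi(z)=|\lambda|,
\]
such that the support of $\lambda$ contains no geodesic that is blocked for every $a_n$.
\end{proposition}

\begin{proof}
Let $\pi_n$ be the optimal plans, and put $\chi_n=d\beta(a_n)$. By convexity,
\[
|\occ(\pi_n)|\le\beta(a_n)+\ln2\le\beta(0)+\chi_n(a_n)+\ln2 .
\]
Along a subsequence, $\chi_n\to\chi$ and $\occ(\pi_n)/t_n\to\lambda$. By \eqref{eq:cobound}, $\lambda$ is invariant, and $[\lambda]=z$. We have $\|\chi\|\le1$ and $|\lambda|\le\chi(z)\le\|\chi\|\,|\lambda|$, so equality holds throughout. For a blocked geodesic, Proposition~\ref{prop:block} gives $\lambda(U)=0$.
\end{proof}

\begin{theorem}\label{thm:non}
Let $M$ be a closed oriented hyperbolic surface of genus $g$, and let $\mu=\nu$ have a smooth positive density.
\begin{enumerate}
\item For every nonzero $z\in H_1(M;\mathbb Q)$, the class $tz$ contains no optimal plan when $t$ is large.
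\item Let $\sigma$ be a shortest nonseparating simple closed geodesic. The hyperplane $\{\chi_\sigma=0\}$ contains an open cone around $[\sigma]$ in which no sufficiently large class contains an optimal plan.
\end{enumerate}
In these classes the cost has no minimizer among diffeomorphisms either. The set of all classes without an optimal plan has Hausdorff dimension $2g-1$.
\end{theorem}

\begin{proof}
In (1) we may assume that $z$ is integral, and in (2) we put $z=[\sigma]$. If either claim fails, Proposition~\ref{prop:limit} applies. In the first case $a_n=t_nz$, and in the second $\chi_\sigma(a_n)=0$.

By Proposition~\ref{prop:calib}, the resulting circulation is tangent to the calibrated lamination of a $1$-Lipschitz function with periods $\chi$. By Proposition~\ref{prop:rational}, it is a nonzero sum $\sum m_j\sigma_j$ of disjoint simple closed geodesics. They are nonseparating, since $\chi([\sigma_j])=\ell(\sigma_j)$. As $\mu=\nu$, we have $\kappa_{\sigma_j}=\chi_{\sigma_j}$.

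In case (1), disjointness gives $\chi_{\sigma_j}(z)=0$. So each $\sigma_j$ is blocked for every $a_n$, a contradiction.

In case (2), $|\lambda|=\chi([\sigma])\le\ell(\sigma)\le\ell(\sigma_j)$ for every $j$. Hence exactly one of the integers $n_j$ of Proposition~\ref{prop:rational} is nonzero, and it equals $1$. The corresponding $\sigma_j$ is homologous to $\sigma$. It is thus blocked for every $a_n$, again a contradiction.

By Theorem~\ref{thm:moduli}, a minimizer among diffeomorphisms would be an optimal plan. The dimension statement follows from (2) and Theorem~\ref{thm:main}(1).
\end{proof}

\subsection{Hyperbolic Power Diagram}

For a discrete target, the variational principle of \cite{NG} extends by adding $b_1(M)$ variables. Closed $1$-forms play a similar role for discrete conformal maps in \cite{CZ}.

Let $\nu=\sum_{i=1}^k\nu_i\delta_{p_i}$, with distinct points $p_i$ and $\nu_i>0$, and choose lifts $y_i$ of $p_i$. For $(\varphi,\chi)\in\R^k\times B$, give the site $\gamma y_i$ the height $\varphi(\gamma y_i)=\varphi_i+\chi(\gamma)$. Define
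\begin{align*}
u_{\varphi,\chi}(x)&=\max_{i,\gamma}\{\varphi(\gamma y_i)-c(x,\gamma y_i)\},\\
E(\varphi,\chi)&=\int_M(u_{\varphi,\chi}-h_\chi)\,d\mu-\sum_i\nu_i\bigl(\varphi_i-h_\chi(y_i)\bigr)-\chi(a).
\end{align*}
By \eqref{eq:growth}, only sites within a bounded distance of $x$ compete for the maximum. The cells of this power diagram are therefore compact convex polyhedra, permuted by $\Gamma$. The energy $E$ is convex.

\begin{corollary}
Let $a\in\OO$, for example a nonresonant class on a surface. Then $E$ has a minimizer on $\R^k\times B$, unique up to adding a constant to $\varphi$. The map that sends each of its cells to the corresponding site is the optimal map of flux $a$.
\end{corollary}

\begin{proof}
For the plan $\pi=T_a$,
\[
E(\varphi,\chi)+\beta(a)=\int_Z\bigl(u_{\varphi,\chi}(x)+c(x,y)-\varphi(y)\bigr)d\pi,
\]
and the integrand is nonnegative. For $\varphi_i=v(y_i)$ and $\chi=d\beta(a)$ it is at most $\Delta$, so it vanishes almost everywhere. It then vanishes almost everywhere for every minimizer. Hence every minimizer satisfies $\Exp(du_{\varphi,\chi})=T_a$. This determines $u_{\varphi,\chi}$ up to a constant, and so determines $\chi$. Since every site receives mass, it also determines $\varphi$ up to the same constant.
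\end{proof}

\section{Examples}

\subsection{The Hyperbolic Cylinder}

The singularity in Theorem~\ref{thm:main} has an explicit noncompact model. On $\HH^2/\langle\gamma\rangle$, consider the area-preserving maps $(s,\tau)\mapsto(s+L(\tau),\tau)$. By \eqref{eq:exp} and \eqref{eq:fermi}, the associated $1$-form is closed exactly when
\[
\frac{\sinh L}{\cosh L-\tau^2}=\theta
\]
is constant. For $0<\theta<1$, this equation has a unique smooth solution, and $0<L<-2\ln|\tau|$. As $\theta\to1$, the solution converges to $-2\ln|\tau|$, which is integrable with respect to area. The twist at the closed geodesic becomes infinite while the flux stays bounded.

\subsection{Hyperbolic Three-Manifolds}

In dimension three a geodesic can be blocked for every class at once. This shows that Theorem~\ref{thm:main}(1) does not extend to all dimensions.

\begin{theorem}\label{thm:three}
There are infinitely many closed hyperbolic $3$-manifolds with $b_1=1$ on which, for all smooth data, the classes that contain an optimal plan form a bounded set.
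\end{theorem}

\begin{proof}
Let $N$ be the complement in $S^3$ of a hyperbolic two-component link with nonzero linking number, such as $6^2_2$. Restriction from $H^1(N;\mathbb Q)$ to the cohomology of either cusp torus is an isomorphism. Choose unit vectors $\psi_n$ on distinct rational lines of $H^1(N;\R)$. Each $\psi_n$ vanishes on exactly one slope of each torus, and these slopes tend to infinity. Filling along them gives closed manifolds $M_n$ with $H^1(M_n;\R)=\R\psi_n$.

We use Thurston's Dehn filling theorem \cite{Thu}, \cite[Chapter E]{BP}. For large $n$, the manifold $M_n$ is hyperbolic and the two cores are closed geodesics whose lengths tend to zero. They have disjoint embedded tubes whose radii tend to infinity. The complement of the tubes, together with a collar of fixed width, converges smoothly to $N$ truncated along horospherical tori.

Fix one tube, with core $\sigma$, length $\ell$, rotation angle $\vartheta$ and radius $r_n$. Its boundary is the flat torus whose lattice is generated by
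\[
(2\pi\sinh r_n,\,0)\quad\text{and}\quad(\vartheta\sinh r_n,\,\ell\cosh r_n).
\]
Its area is bounded, so $\ell\cosh r_n\to0$. If $\vartheta\in\pi\mathbb Z$, the lattice contains $(0,2\ell\cosh r_n)$. This is impossible for large $n$, because the tori converge. So both cores are blocked for every class.

In the tube, $\psi_n$ is represented by $(\psi_n([\sigma])/\ell)\,ds$. At distance $r$ from the core, this form has norm $|\psi_n([\sigma])|/(\ell\cosh r)$. On the boundary torus it is the parallel form in the restricted class. Its norm there lies between two positive constants independent of $n$. Using a cutoff in the collars, we glue the two tube forms to a uniformly bounded representative of $\psi_n$ on the remaining part. For large $n$ we obtain a closed form $\omega_n$ whose norm attains its maximum only on the cores, where it is dual to a tangent vector.

It follows that $\|\psi_n\|=\max|\omega_n|$. Thus every circulation with $|\psi_n([\lambda])|=\|\psi_n\|\,|\lambda|$ is supported on the cores. An unbounded sequence of classes with optimal plans on $M_n$ would now contradict Proposition~\ref{prop:limit}.
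\end{proof}

\section{Conclusion}

For the hyperbolic cost and smooth data, the optimal diffeomorphisms of a closed hyperbolic manifold are parametrized by the unit ball of the stable norm. On a surface, the flux maps this ball onto the complement of a family of disjoint cones, each contained in a resonant hyperplane. The analogue of the Hodge theorem for maps therefore holds in almost every class. For area-preserving maps it fails far out in every rational direction.

The following questions are not settled here.
\begin{itemize}
\item Resonance is necessary for nonexistence, but it is not sufficient: when $\mu=\nu$, all small classes are regular. Our proof gives no value for the threshold along a rational ray.
\item We do not know which hyperbolic manifolds of dimension at least three have a bounded set $\OO$.
\item The energy $E$ suggests a Newton method on power diagrams. Its behavior near a resonant hyperplane remains to be studied.
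\end{itemize}

\end{document}
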